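# A Short Stability Proof for a Three-Dimensional Integrated Guidance and Control Law in Its Flight Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Yan and Hou that their three-dimensional integrated guidance and control (IGC) law makes the line-of-sight (LOS) rate and the tracking errors input-to-state stable. As in the original, the motion is assumed to stay in a flight domain. Here this means that the range is bounded below, the angles are bounded and avoid the singularities of the model, the input matrices are uniformly invertible, and the LOS rate, the model coefficients and the rates of those coefficients are bounded. The guidance gain is arbitrary, and the two inner gains are taken sufficiently large in turn. The proof differentiates the largest of three scaled errors and invokes no small-gain theorem. It gives exponential convergence of the LOS rate to a ball of explicit, adjustable radius. For bounded sets of initial states and disturbances, the bounds on the LOS rate and the roll angle need not be assumed.

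**Key words:** Integrated guidance and control; Input-to-state stability; Weighted maximum norm; High-gain feedback.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\alpha,\beta,\gamma,\vartheta$ | attack, sideslip, roll and pitch angles |
| $\omega_x,\omega_y,\omega_z$ | body angular rates |
| $u$ | vector of control-surface deflections |
| $m,V,P$ | pursuer mass, speed and thrust |
| $q,S$ | dynamic pressure, reference area |
| $C_y^\alpha,C_z^\beta$ | slopes of the lift and side force coefficients |
| $r,V_r$ | range, range rate |
| $\theta_L,\varphi_L$ | elevation and azimuth of the LOS |
| $d_0,d_1,d_2$ | disturbances (evader maneuvers and model errors) |
| $K_i,\delta_i\ (i=0,1,2)$ | positive design coefficients |

## 1 Introduction

Integrated guidance and control (IGC) treats the engagement kinematics and the airframe as one plant, so that stability can be proved for the two together. In three dimensions this plant is a chain of three blocks: the line-of-sight (LOS) rate, the attitude angles and the body rates. Backstepping along the chain puts the derivatives of the virtual controls into the control law.

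Hou, Liang and Duan [1] avoided these derivatives by filtering. Yan and Hou [2], following a planar design of Yan and Ji [3], left them out altogether. Their main result [2, Theorem 3] states that, in a flight domain where the input matrices are invertible, suitable gains make the LOS rate and the two tracking errors input-to-state stable (ISS) in the sense of Sontag [4]. It also states that the LOS rate approaches a neighborhood of zero that can be shrunk by tuning. The proof uses a design lemma three times, applies the small-gain theorem of Jiang, Teel and Praly [5] twice, and composes the resulting comparison functions. The omitted derivatives are estimated through a further proposition of [5].

Several other tools bear on nested loops of this kind. Teel and Praly [6] dominate unwanted terms on compact sets by successively larger gains, treating boundedness and local convergence separately. Schumacher and Khargonekar [7] gave a Lyapunov analysis of a two-loop dynamic inversion autopilot with a fast inner loop. Jiang, Mareels and Wang [8] and Dashkovskiy, Rüffer and Wirth [9] showed that, under a small-gain condition, a maximum of rescaled Lyapunov functions is an ISS Lyapunov function. To apply one of the general theorems to the IGC law, one would still have to estimate the derivatives of the virtual controls. We know of no earlier proof of the theorem of [2] other than the original one.

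In this paper those two derivatives are estimated directly, and the theorem then follows from three one-line inequalities for the largest scaled error. No stability theorem is quoted and no gain functions are composed. The ideas are classical. The ordering of the gains is that of [6], the maximum is that of [8, 9], and the restriction to instants at which the state dominates the input is from [4]. That the LOS cross-coupling needs no compensation is noted in [2], with reference to [10]. The contribution is the short, self-contained argument and its explicit estimate. Like the original, the result concerns motions that stay in the flight domain, with sufficiently large inner gains. The boundedness assumptions on that domain, which [2] leaves tacit, are made explicit.

Section 2 recalls the model and specifies the flight domain. Section 3 contains the proof, and Section 4 concludes.

## 2 Model Description

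Let
$$x_0=\begin{bmatrix}x_{01}\\x_{02}\end{bmatrix}=\begin{bmatrix}\dot\theta_L\\ \dot\varphi_L\cos\theta_L\end{bmatrix},\qquad x_0^\perp=\begin{bmatrix}-x_{02}\\x_{01}\end{bmatrix},\qquad x_1=\begin{bmatrix}\gamma\\ \alpha\\ \beta\end{bmatrix},\qquad x_2=\begin{bmatrix}\omega_x\\ \omega_y\\ \omega_z\end{bmatrix},$$
and let $v^\#$ denote the last two components of $v\in\mathbb R^3$. The IGC model of [2] is
$$\dot x_0=-\frac{2V_r}{r}x_0+(x_{02}\tan\theta_L)\,x_0^\perp+g_0(t)x_1^\#+\frac{d_0}{r},\tag{1a}$$
$$\dot x_1=f_1+g_1x_2+d_1,\tag{1b}$$
$$\dot x_2=f_2+g_2u+d_2,\tag{1c}$$
together with $\dot\vartheta=\omega_y\sin\gamma+\omega_z\cos\gamma$. With $b=[P,\ qSC_y^\alpha,\ qSC_z^\beta]^T/(mV)$,
$$f_1=\begin{bmatrix}0\\ -(b_1\sin\alpha+b_2\alpha)/\cos\beta\\ b_3\beta-b_1\cos\alpha\sin\beta\end{bmatrix},\qquad g_1=\begin{bmatrix}1&-\tan\vartheta\cos\gamma&\tan\vartheta\sin\gamma\\ -\tan\beta\cos\alpha&\sin\alpha\tan\beta&1\\ \sin\alpha&\cos\alpha&0\end{bmatrix}.$$
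The $2\times2$ matrix $g_0(t)$ is determined by the engagement geometry and the force coefficients. The moment term $f_2$ and the invertible matrix $g_2$ are cancelled by the control. The expressions for these three quantities will not be needed.

Collect $V_r/r$ and the entries of $g_0$ and $b$ in a vector $p(t)$. The states and $p$ are absolutely continuous, and the disturbances are measurable and bounded. Relations involving derivatives hold almost everywhere. Norms are Euclidean or the induced matrix norms.

The "reasonable flight domain" of [2] is not defined there quantitatively. We fix arbitrary constants $r_m,G,R>0$ and $\bar\theta\in(0,\pi/2)$, and say that a solution is *in the flight domain* on a time interval if the following hold on it.

**(A1)** The matrices $g_0$ and $g_1$ are invertible, and
$$r\ge r_m,\qquad |\theta_L|,\ |\vartheta|,\ |\beta|\le\bar\theta,\qquad |\alpha|,\ \|p\|,\ \|g_i\|,\ \|g_i^{-1}\|\le G\quad(i=0,1).$$

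**(A2)** $\|x_0\|,\ |\gamma|,\ \|\dot p\|\le R$.

Condition (A1) says, in uniform form, that the model and the law are well defined. Condition (A2) is not written out in [2]. Its first bound holds for vehicles of bounded speed, since $r\|x_0\|$ is the transverse relative speed, and its second limits the roll angle. The third is tacit in [2, Eqs. (34) and (42)], where the derivatives of the virtual controls, which contain $\dot p$, are estimated with no term for $\dot p$. Remark 2 shows that it cannot be omitted, and Corollary 1 dispenses with the first two. No bound is assumed on the body rates $x_2$.

## 3 Integrated Guidance and Control Law Analysis

This section writes the closed loop in error coordinates and shows that the largest scaled error decays whenever it dominates the disturbances.

As in [2], $\|d(t)\|_s$ stands for $\sup_{0\le\tau\le t}\|d(\tau)\|$.

### 3.1 Concepts and Preliminaries

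A variable $z$ is *ISS in the flight domain* with respect to $d=(d_0,d_1,d_2)$ if there are functions $\sigma$ of class $\mathcal{KL}$ and $\chi$ of class $\mathcal K$ such that
$$\|z(t)\|\le\sigma(\|z(0)\|,t)+\chi(\|d(t)\|_s)$$
for every solution that is in the flight domain on $[0,t]$.

In the flight domain there is a constant $C$, independent of the gains, such that
$$\|f_1\|\le C\|x_1\|,\qquad \|\dot f_1\|\le C(\|x_1\|+\|\dot x_1\|),\qquad \|\dot g_1\|\le C(\|x_2\|+\|\dot x_1\|).\tag{2}$$
Indeed, $f_1=F(x_1)b$ for a matrix $F$ with $F(0)=0$. Both $F$ and $g_1$ are smooth on the compact box $|\gamma|\le R$, $|\alpha|\le G$, $|\beta|,|\vartheta|\le\bar\theta$. Since $b$ and $\dot b$ are bounded and $|\dot\vartheta|\le\|x_2\|$, the mean value inequality and the chain rule give (2).

### 3.2 IGC Law and Error System

Put $k_i=K_i+1/(2\delta_i^2)$, so that $k_i$ can be made large either by increasing $K_i$ or by decreasing $\delta_i$. The law of [2] is
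$$\begin{aligned}
x_1^*&=Ax_0, & \eta_1&=x_1-x_1^*,\\
x_2^*&=-g_1^{-1}(f_1+k_1\eta_1), & \eta_2&=x_2-x_2^*,\\
u&=-g_2^{-1}(f_2+k_2\eta_2),
\end{aligned}
\qquad\text{where}\quad A=\Big(\frac{2V_r}{r}-k_0\Big)\begin{bmatrix}0_{1\times2}\\ g_0^{-1}\end{bmatrix}.\tag{3}$$
Substitution into (1) gives
$$\dot x_0=-k_0x_0+(x_{02}\tan\theta_L)\,x_0^\perp+g_0\eta_1^\#+d_0/r,\tag{4a}$$
$$\dot\eta_1=-k_1\eta_1+g_1\eta_2+(d_1-\dot x_1^*),\tag{4b}$$
$$\dot\eta_2=-k_2\eta_2+(d_2-\dot x_2^*).\tag{4c}$$

### 3.3 Stability Analysis

Fix any $k_0>0$, any rate $\lambda\in(0,k_0)$ and any weight $\varepsilon>0$. Define
$$N=\max\Big\{\|x_0\|,\ \frac{\|\eta_1\|}{\mu_1},\ \frac{\|\eta_2\|}{\mu_2}\Big\},\qquad \mu_1=\frac{k_0-\lambda}{G},\qquad \mu_2=\frac{k_1\mu_1}{2G},\tag{5}$$
$$D(t)=\max\big\{\|d_0(t)\|_s/r_m,\ \varepsilon\|d_1(t)\|_s,\ \varepsilon\|d_2(t)\|_s\big\}.\tag{6}$$
Take a solution that is in the flight domain on $[0,T]$, write $D=D(T)$, and consider the instants at which $\lambda N>D$. At these instants
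$$\|x_0\|\le N,\qquad \|\eta_i\|\le\mu_iN,\qquad \|d_0/r\|\le\lambda N,\qquad \|d_i\|\le\lambda N/\varepsilon\qquad(i=1,2).\tag{7}$$
Below, $O(N)$ denotes a quantity whose norm is at most a constant times $N$. Constants may depend on $r_m,G,R,\bar\theta,k_0,\lambda,\varepsilon$. They never depend on the solution, on $T$ or on $k_2$.

*The first virtual control.* By (4a) and (7), $\|\dot x_0\|\le(2k_0+R\tan\bar\theta)N$. The matrices $A$ and $\dot A$ are bounded, because $p$, $\dot p$ and $g_0^{-1}$ are. Hence $x_1=\eta_1+Ax_0$ and $\dot x_1^*=\dot Ax_0+A\dot x_0$ are $O(N)$, and
$$\|d_1-\dot x_1^*\|\le c_1\mu_1N\quad\text{with $c_1$ independent of $k_1$ and $k_2$.}\tag{8}$$

*The second virtual control.* From here on, constants may also depend on $k_1$. By (2) and (3), $f_1$, $x_2^*$ and $x_2=\eta_2+x_2^*$ are $O(N)$. So are $\dot x_1$ and $\dot\eta_1$, by (1b) and (4b), and therefore so are $\dot f_1$ and $\dot g_1$, by (2). Moreover, $x_2^*$ is bounded in the flight domain, because $x_0$ and $x_1$ are. Differentiating $g_1x_2^*=-f_1-k_1\eta_1$ now gives
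$$\dot x_2^*=-g_1^{-1}\big(\dot g_1x_2^*+\dot f_1+k_1\dot\eta_1\big)=O(N),$$
so that
$$\|d_2-\dot x_2^*\|\le c_2\mu_2N\quad\text{with $c_2$ independent of $k_2$.}\tag{9}$$

*The largest error.* The function $N$ is absolutely continuous. At almost every instant under consideration, $\dot N$ equals the derivative of any entry that attains the maximum in (5), since $N$ minus that entry has a minimum there. Apply $\frac{d}{dt}\|v\|=v^T\dot v/\|v\|$ to (4), and use $x_0^Tx_0^\perp=0$, (8) and (9):
$$\dot N\le\begin{cases}
-k_0N+G\mu_1N+D=-\lambda N+D, & \text{if } N=\|x_0\|,\\[2pt]
(-k_1+G\mu_2/\mu_1+c_1)N=(c_1-k_1/2)N, & \text{if } N=\|\eta_1\|/\mu_1,\\[2pt]
(c_2-k_2)N, & \text{if } N=\|\eta_2\|/\mu_2.
\end{cases}$$
Choose first $k_1$ and then $k_2$ such that
$$k_1\ge2(\lambda+c_1),\qquad k_2\ge\lambda+c_2.\tag{10}$$
Then $\dot N\le-\lambda N+D$ in all three cases. Thus $E=\max\{N-D/\lambda,\,0\}$ satisfies $\dot E\le-\lambda E$ almost everywhere on $\{E>0\}$. The same holds almost everywhere on $\{E=0\}$, where $E$ is minimal. Hence $E(T)\le e^{-\lambda T}E(0)$, and
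$$N(T)\le e^{-\lambda T}N(0)+D(T)/\lambda .$$
Since $N$ is a norm of $(x_0,\eta_1,\eta_2)$ and $\|x_0\|\le N$, we have proved [2, Theorem 3] in the following quantitative form.

**Theorem 1.** *Consider system (1) under the IGC law (3). Let $K_0,\delta_0,\varepsilon>0$ and $\lambda\in(0,k_0)$ be arbitrary. Let $k_1$ and then $k_2$ be large enough to satisfy (10). Then every solution that satisfies (A1) and (A2) on $[0,t]$ obeys*
$$\|x_0(t)\|\le N(t)\le e^{-\lambda t}N(0)+\frac1\lambda\max\Big\{\frac{\|d_0(t)\|_s}{r_m},\ \varepsilon\|d_1(t)\|_s,\ \varepsilon\|d_2(t)\|_s\Big\}.\tag{11}$$
*In particular, $(x_0,\eta_1,\eta_2)$ is ISS in the flight domain with respect to $d_0,d_1,d_2$. For bounded disturbances, and while the solution stays in that domain, the LOS rate converges exponentially to the ball of radius $\sup_tD(t)/\lambda$ about zero. This radius can be made arbitrarily small by taking $\lambda=k_0/2$ large and choosing $k_1,k_2$ by (10).*

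For a given flight domain, the gains in Theorem 1 do not depend on the initial state or on the size of the disturbances. If they may depend on these sizes, the bounds on $x_0$ and $\gamma$ become conclusions. The bound on $\dot p$ may then grow with the LOS rate, which is natural because $\dot g_0$ and $\dot V_r$ depend on that rate in an actual engagement.

**Corollary 1.** *Let $B>0$, let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $k_0,\lambda,\varepsilon$ be as above. For $k_1$ and then $k_2$ sufficiently large, (11) holds for every solution that satisfies, on $[0,t]$, condition (A1) and*
$$\|\dot p\|\le\ell(\|x_0\|),\qquad \|x_i(0)\|\le B,\qquad \|d_i\|\le B\qquad(i=0,1,2).$$

*Proof.* Take $k_1\ge1$. We have $\|\eta_2\|\le\|x_2\|+G\|f_1\|+Gk_1\|\eta_1\|$, where $f_1$ is bounded by (A1) alone, and $\mu_2$ is proportional to $k_1$. Hence $N(0)+D(t)/\lambda\le H$ for a constant $H>0$ independent of $k_1$, $k_2$ and the solution. Choose the gains by Theorem 1 with $R=\max\{2H,\,2\mu_1H,\,\ell(2H)\}$. As long as $N\le2H$, condition (A2) holds, because $|\gamma|\le\|\eta_1\|$, and so (11) gives $N\le H$. By continuity, $N$ never reaches $2H$. ∎

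**Remark 1.** Estimate (11) also contains the attenuation property discussed around [2, Eq. (48)]. With $K_0$ and $\delta_0$ fixed, the gain $\varepsilon/\lambda$ from $d_1,d_2$ to $x_0$ is made arbitrarily small by the inner loops alone. The gain from $d_0$ can be brought arbitrarily close to $1/(k_0r_m)$. Since $k_0\ge\sqrt{2K_0}/\delta_0$, this is at most the limiting value $\delta_0/(\sqrt{2K_0}\,r_m)$ found in [2].

**Remark 2.** For system (1), neither a condition on the gains nor a bound on $\dot p$ can be avoided. Prescribe the coefficients $V_r=0$, $\theta_L=0$ and $b=[0,a,-a]^T$ with $a>0$ constant. Let $d=0$, and let $g_0(t)$ be the rotation through the angle $\nu t$. With $y=g_0^{-1}x_0$ in place of $x_0$, the closed loop is autonomous. Regard $y$ as a complex number, and put $\zeta=\alpha+\mathrm i\beta$ and $w=\omega_z+\mathrm i\omega_y$. The linearization at the origin contains the block
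$$\dot y=-\mathrm i\nu y+\zeta,\qquad \dot\zeta=-a\zeta+w,\qquad \dot w=-k_2\big(w-a\zeta+k_1(\zeta+k_0y)\big),$$
whose characteristic polynomial is
$$(s+\mathrm i\nu)\big(s^2+(k_2+a)s+k_1k_2\big)+k_0k_1k_2.$$
For $\nu=0$ and $k_0>k_2+a$, the Routh criterion gives a root with positive real part. For any fixed gains and large $\nu$, the root $s=-\mathrm i\nu+k_0k_1k_2\nu^{-2}+O(\nu^{-3})$ has positive real part, although $g_0$ is orthogonal. In both cases a solution on the unstable manifold violates ISS arbitrarily near the origin.

**Remark 3.** The small-gain argument needs linear bounds of the type (8) and (9) as well. In [2], the gains attached to $\dot x_1^*$ and $\dot x_2^*$ are only known to be of class $\mathcal K$, and each is paired with a small linear gain. Such a pair satisfies the small-gain condition on all of $[0,\infty)$ only if the class $\mathcal K$ gain has a linear bound. The proof above supplies linear bounds, after which the small-gain theorem is unnecessary.

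## 4 Conclusions

The stability theorem for the three-dimensional IGC law of Yan and Hou rests on one observation. In the flight domain, the derivative of each virtual control is bounded linearly by the errors and disturbances, with a constant that does not involve the gain of the loop tracking it. For sufficiently large inner gains, the largest scaled error therefore obeys a scalar linear inequality, which gives ISS and the bound on the LOS rate together. As in [2], it is assumed, not proved, that the engagement stays where the model and the law are well defined.
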